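\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Kbb}{\mathbb K}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Hfrak}{\mathfrak H}
\newcommand{\Cscr}{\mathscr C}
\newcommand{\Mscr}{\mathscr M}
\newcommand{\Nscr}{\mathscr N}
\newcommand{\Pscr}{\mathscr P}
\newcommand{\Uscr}{\mathscr U}
\newcommand{\Xscr}{\mathscr X}
\newcommand{\Zscr}{\mathscr Z}
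\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\ab}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\eb}{\mathbf e}
\newcommand{\kb}{\mathbf k}

\begin{document}

\title{On the Parametrization of Multivariate Rational Spectra by Their Spectral Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In scalar covariance extension and spectral estimation, the solutions of bounded complexity are parametrized by their spectral zeros in a well-posed manner. A multivariate counterpart has long been sought, under various ways of prescribing a matrix-valued numerator. We determine when such a counterpart exists, whatever the way of prescribing it. Consider $m$ channels, numerators of order $q\geq1$, and any filter bank whose controllability indices exceed $q$. A complete and continuous parametrization that preserves the spectral zeros exists if and only if $m=1$ or $q=1$. For $q=1$ we construct a real analytic one. It rests on a new normalization of the numerator, which turns the moment equation into a Riccati equation solvable by semidefinite programming. For $m,q\geq2$ we exhibit an identifiable model near which no continuous rule can follow the covariance data while holding even one prescribed zero in place. The results cover matrix covariance extension by vector ARMA models and the corresponding Nevanlinna--Pick problem with a degree constraint.
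\end{abstract}

\section{Introduction}\label{sec:intro}

The rational covariance extension problem of Kalman \cite{Kalman} asks for the spectral densities of low degree that match finitely many covariance lags. In the scalar case the answer is complete. The spectral zeros can be chosen freely \cite{Gthesis}, each choice gives exactly one solution, and the correspondence is a diffeomorphism \cite{BLGM}. The solution can be computed by convex optimization \cite{BGL98}. The same holds for Nevanlinna--Pick interpolation with a degree constraint \cite{BGL01}, and it is the basis of spectral estimation with a filter bank \cite{THREE,GL03}, where the zeros enter through a prior density.

The multivariate problem goes back to \cite{Gthesis}. It is well understood when the numerator, or prior, is scalar \cite{BLN,FPZ}. Zhu \cite{Zhu17,Zhu18} proved that the solution then depends smoothly on the covariance data and on the prior. A scalar numerator, however, forces every zero to have multiplicity at least the number of channels, so it reaches only a thin subset of the solutions. Convex formulations with matrix-valued priors or numerators are available \cite{FPR,FMP,ZZ26}, but their solutions have higher degree in general.

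Several ways of prescribing a matrix numerator without raising the degree have been proposed. For the family of Ferrante, Pavon and Zorzi \cite{FPZ}, existence was proved in \cite{ZB}, and well-posedness is the problem left open at the end of \cite{Zhu18}. Another family appears in \cite{G06,TG}, and a numerical example in \cite{Zhu19} shows that its moment map can fail to be injective. Cui and Lindquist \cite{CL19,CL20} use a third normalization, and they observe that the assignability of spectral zeros is elusive in the matrix case. A counterexample for one family leaves open that a better family exists. The underlying question, stressed at the end of \cite{Zhu19}, is how to parametrize all solutions of low degree as in the scalar case.

We settle the existence of a parametrization by spectral zeros, for all families at once. Let $m$ be the number of channels and $q$ the order of the numerator.
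\begin{itemize}
\item For $q=1$, any $m$ and any filter bank, there is a complete, real analytic parametrization by a stable $m\times m$ matrix whose eigenvalues are the spectral zeros (Theorem~\ref{thm:one}). Each solution is obtained from one semidefinite program in an $m\times m$ unknown.
\item For $m,q\geq2$ and any filter bank whose controllability indices exceed $q$, no parametrization by spectral zeros exists (Theorem~\ref{thm:two}). This remains true if only continuity is required, if the zero directions may depend on the data in any way, and if only one zero is to be preserved.
\end{itemize}
In particular, the theorem of Byrnes, Lindquist, Gusev and Matveev \cite{BLGM} has a counterpart for vector ARMA$(q,q)$ models exactly when $q=1$.

The first result comes from a similarity transformation of the numerator by the unknown innovation covariance. It turns a first-order version of the nonstandard covariance extension equation of \cite{BL97,CL20} into an equation of the type met in stochastic control, to which the positive-operator methods of \cite{Wonham,DH,AZ} apply. The second result uses a Kimura--Georgiou description of the solutions \cite{Gthesis,Kimura} and an elementary form of the vanishing cycle argument of Morse theory.

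Section~\ref{sec:problem} formulates the problem and states the answer. Section~\ref{sec:one} treats numerators of order one, and Section~\ref{sec:two} constructs the obstruction for higher orders.

\subsection*{Notations}

The field $\Kbb$ is either $\Rbb$ or $\Cbb$, and the results hold for both unless stated otherwise. Matrices, polynomial coefficients and Fourier coefficients have entries in $\Kbb$, and dimensions of parameter spaces are real dimensions. The space of $m\times m$ Hermitian matrices over $\Kbb$ is $\Hfrak_m$. Integrals are taken over the unit circle $\Tbb$ with normalized Lebesgue measure. For a rational matrix function we put $f^*(z):=f(1/\bar z)^*$. A matrix is \emph{stable} if its eigenvalues lie in the open unit disk. A monic matrix polynomial is \emph{Schur} if the roots of its determinant lie there.

\section{Problem formulation}\label{sec:problem}

We adopt the setting of \cite{FPZ,Zhu18}. The filter bank is $G(z)=(zI-A)^{-1}B$, where $A\in\Kbb^{n\times n}$ is stable, $B\in\Kbb^{n\times m}$ has rank $m$, and $(A,B)$ is reachable. An input with spectral density $\Phi$ produces the state covariance
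\begin{equation*}
\Gamma(\Phi):=\int G\Phi G^*.
\end{equation*}
We regard $\Gamma$ as a linear map on continuous Hermitian-valued functions. The admissible data form the set $\range_+\Gamma$ of positive definite matrices in $\range\Gamma$. It is open and convex in that space.

To a matrix $C\in\Kbb^{m\times n}$ with $CB=I$ we associate the closed-loop matrix $\varPi:=(I-BC)A$. Then $C\varPi=0$ and $(\varPi,B)$ is reachable. From $zG=AG+B$ we get $\varPi G=z(I-BC)G$, and therefore
\begin{align}
G(zCG)^{-1}&=(zI-\varPi)^{-1}B,\label{eq:closed}\\
\varPi\Sigma\varPi^*&=(I-BC)\Sigma(I-BC)^*\qquad\text{for all }\Sigma\in\range\Gamma.\label{eq:range}
\end{align}
Let $\Cscr$ be the set of all $C$ such that $CB=I$ and $\varPi$ is stable.

Fix a scalar Schur polynomial $d(z)=\prod_{k=1}^q(z-\mu_k)$ with $q\geq1$. Let $\Pscr$ be the set of $m\times m$ trigonometric polynomials of degree at most $q$ that are positive definite on $\Tbb$. A \emph{model} is a pair $M=(C,P)\in\Mscr:=\Cscr\times\Pscr$. Its prior, its spectral density and its covariance are
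\begin{equation}\label{eq:model}
\Psi=\frac{P}{dd^*},\qquad \Phi=(CG)^{-1}\Psi(CG)^{-*},\qquad g(M):=\Gamma(\Phi)\in\range_+\Gamma.
\end{equation}
These are the densities of \cite{FPZ,ZB,Zhu18} with a rational matrix prior of order $q$. The condition $CB=I$ loses nothing, since a constant left factor of $C$ can be absorbed in $P$.

Every $P\in\Pscr$ has a unique factorization
\begin{equation}\label{eq:fact}
P=NRN^*,
\end{equation}
where $N$ is a Schur matrix polynomial of degree $q$ and $R>0$. The polynomial map $(N,R)\mapsto P$ is a diffeomorphism (cf.~\cite[Theorem~8]{Zhu17}), so its inverse is real analytic. The $mq$ roots of $\det N$ are the \emph{spectral zeros} of $M$. A number $\xi\in(0,1)$ is a spectral zero if and only if $\det P(\xi)=0$, or equivalently $\det P(1/\xi)=0$.

\begin{example}\label{ex:classical}
Take $G(z)=[z^qI,\dots,zI,I]^\top/(zd(z))$, so that $n=m(q+1)$. The densities \eqref{eq:model} are then exactly those of the stable and strictly minimum phase vector ARMA$(q,q)$ models. If $d=z^q$, the equation $g(M)=\Sigma$ prescribes the covariance lags $\Sigma_0,\dots,\Sigma_q$. For general $d$, it is the matrix Nevanlinna--Pick problem at the nodes $0,\bar\mu_1,\dots,\bar\mu_q$, for interpolants that are left matrix fractions of degree at most $q$; see Lemmas~\ref{lem:interp} and~\ref{lem:KG}. This is the class treated in \cite{CL19,CL20} in the case of equal observability indices.
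\end{example}

\begin{problem}\label{prob}
Find a topological space $\Nscr$ and a map $\nu:\Mscr\to\Nscr$ such that
\begin{enumerate}[(a)]
\item $(g,\nu):\Mscr\to\range_+\Gamma\times\Nscr$ is a homeomorphism;
\item the spectral zeros of $M$ are determined by $\nu(M)$.
\end{enumerate}
\end{problem}

Here $\nu(M)$ is the quantity that the user prescribes. Condition (a) says that every prescription and every covariance give one solution, that the dependence is continuous in both directions, and that all solutions arise in this way. Condition (b) says that the prescription fixes the zeros. Nothing else is asked of $\nu$. The choice in \cite{CL19,CL20} is $\nu(M)=N$, while \cite{FPZ,Zhu18} fix $P$ up to congruence by a triangular matrix.

The answer is as follows. Its proof is completed in Subsection~\ref{subsec:obstruction}.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:rank}
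\rank\,[\,B,\ AB,\ \dots,\ A^qB\,]=m(q+1).
\end{equation}
Then Problem~\ref{prob} has a solution if and only if $m=1$ or $q=1$.
\end{theorem}

Condition \eqref{eq:rank} means that all controllability indices exceed $q$. It holds in Example~\ref{ex:classical}, in covariance extension with maximal lag $p\geq q$, and for generic $(A,B)$ with $n\geq m(q+1)$.

\section{Well-posedness for numerators of order one}\label{sec:one}

In this section $d(z)=z-\mu$, and the filter bank is arbitrary; \eqref{eq:rank} is not assumed. With $R$ as in \eqref{eq:fact}, we write the numerator as
\begin{equation}\label{eq:Z}
N(z)=zI-RZR^{-1}.
\end{equation}
The matrix $Z$ ranges over the set $\Zscr$ of stable $m\times m$ matrices, and its eigenvalues are the spectral zeros. We use $(C,R,Z)$ as coordinates on $\Mscr$, and we shall show that $\nu(M):=Z$ solves Problem~\ref{prob}. In terms of $\tilde C=R^{-1}C$, prescribing $Z$ means working with the family
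\begin{equation*}
\Phi=(\tilde CG)^{-1}\,\frac{(zI-Z)\,\tilde CB\,(zI-Z)^*}{dd^*}\,(\tilde CG)^{-*},\qquad \tilde CB>0 .
\end{equation*}
The new feature is the unknown matrix $\tilde CB$ in the middle of the prior.

\subsection{Reduction to a Riccati equation}

Fix $\Sigma\in\range_+\Gamma$. The maximum entropy solution \cite{G02} is described by
\begin{equation*}
Y_0:=B^*\Sigma^{-1}B,\qquad R_0:=Y_0^{-1},\qquad C_0:=R_0B^*\Sigma^{-1},\qquad \varPi_0:=(I-BC_0)A .
\end{equation*}
By \eqref{eq:range} we have $\Sigma=\varPi_0\Sigma\varPi_0^*+BR_0B^*$, so $\varPi_0$ is stable by reachability. Define
\begin{equation*}
B_1:=\varPi_0(I-\bar\mu\varPi_0)^{-1}B,\qquad \Omega:=B_1^*\Sigma^{-1}B_1,\qquad \kappa:=(1-|\mu|^2)^{-1}.
\end{equation*}

\begin{lemma}\label{lem:Omega}
We have $B^*\Sigma^{-1}B_1=0$ and $0\leq\Omega\leq\kappa Y_0$.
\end{lemma}

\begin{proof}
The first claim follows from $C_0\varPi_0=0$. Next, $B_1=\sum_{k\geq1}\bar\mu^{k-1}\varPi_0^kB$ and $\Sigma=\sum_{k\geq0}\varPi_0^kBR_0B^*\varPi_0^{*k}$. For any row vector $v$, the Cauchy--Schwarz inequality gives
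\[
\|vB_1R_0^{1/2}\|^2\leq\kappa\sum_{k\geq1}\|v\varPi_0^kBR_0^{1/2}\|^2\leq\kappa\,v\Sigma v^*.
\]
Hence $\|\Sigma^{-1/2}B_1R_0^{1/2}\|^2\leq\kappa$, which is the upper bound on $\Omega$.
\end{proof}

For $Z\in\Zscr$, put $S:=\mu I-Z$ and define $\Fcal:\Hfrak_m\to\Hfrak_m$ by
\begin{equation}\label{eq:Ric}
\Fcal(Y):=YR_0Y-Y+(\mu YR_0-Z)\,\Omega\,(\mu YR_0-Z)^*-\kappa\,SYS^*.
\end{equation}

\begin{lemma}\label{lem:necessary}
If the model $(C,R,Z)$ has covariance $\Sigma$, then $Y:=R^{-1}$ satisfies $\Fcal(Y)=0$ and $Y\geq Y_0$, and
\begin{equation}\label{eq:C}
C=C_0+(\mu R_0-RZ)B_1^*\Sigma^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $N/d=I+RSY/(z-\mu)$. The coefficients of $\Psi=\sum_k\Psi_kz^{-k}$ therefore satisfy
\begin{equation}\label{eq:Psi}
\Psi_0=R+\kappa RSYS^*R,\qquad \Psi_1=\mu\Psi_0-RZ,\qquad \Psi_k=\mu^{k-1}\Psi_1\quad(k\geq1).
\end{equation}
By \eqref{eq:closed} and $C\varPi=0$,
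\begin{equation}\label{eq:YW}
C\Sigma=\sum_{k\geq0}\Psi_kB^*\varPi^{*k}=\Psi_0B^*+\Psi_1\big[\varPi(I-\bar\mu\varPi)^{-1}B\big]^*.
\end{equation}
Put $H:=CB_1$ and $B_\mu:=(I-\bar\mu\varPi_0)^{-1}B=B+\bar\mu B_1$. Since $\varPi=(I-BC)\varPi_0$, we have
\[
\varPi B_\mu=B_1-BH,\qquad (I-\bar\mu\varPi)B_\mu=B(I+\bar\mu H).
\]
The left side of the second identity has rank $m$. So $I+\bar\mu H$ is invertible, and
\[
\varPi(I-\bar\mu\varPi)^{-1}B=(B_1-BH)(I+\bar\mu H)^{-1}.
\]
With $\alpha:=\Psi_1(I+\mu H^*)^{-1}$, equation \eqref{eq:YW} becomes $C\Sigma=(\Psi_0-\alpha H^*)B^*+\alpha B_1^*$. Multiplying on the right by $\Sigma^{-1}B$ and using Lemma~\ref{lem:Omega}, we get $\Psi_0-\alpha H^*=R_0$. It follows that
\[
C=C_0+\alpha B_1^*\Sigma^{-1},\qquad H=\alpha\Omega,\qquad \Psi_0=R_0+\alpha\Omega\alpha^*,\qquad \Psi_1=\alpha+\mu\,\alpha\Omega\alpha^*.
\]
Comparing $\Psi_1-\mu\Psi_0$ with \eqref{eq:Psi} gives $\alpha=\mu R_0-RZ$, which proves \eqref{eq:C}. Equating the two expressions for $\Psi_0$ and multiplying by $Y$ on both sides gives $\Fcal(Y)=0$.

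Finally, the expansion of $(zI-\varPi)^{-1}BN/d$ begins with $Bz^{-1}$, so $\Sigma\geq BRB^*$. This says that $\|\Sigma^{-1/2}BR^{1/2}\|\leq1$, that is, $Y\geq Y_0$.
\end{proof}

\subsection{Uniqueness, existence and analytic dependence}

The map \eqref{eq:Ric} is quadratic, with
\begin{equation}\label{eq:Taylor}
\Fcal(Y+\Delta)=\Fcal(Y)+\Lcal_Y(\Delta)+\Delta\Theta\Delta,\qquad \Theta:=R_0+|\mu|^2R_0\Omega R_0>0,
\end{equation}
where
\[
\Lcal_Y(\Delta)=J\Delta+\Delta J^*-\kappa S\Delta S^*,\qquad J:=YR_0-\tfrac12I+\bar\mu(\mu YR_0-Z)\Omega R_0 .
\]

\begin{lemma}\label{lem:positive}
Let $Z\in\Zscr$, $\Fcal(Y)=0$ and $Y\geq Y_0$. Then $\Lcal_Y$ is invertible, and every $Y'\in\Hfrak_m$ with $\Fcal(Y')\leq0$ satisfies $Y'\leq Y$. In particular, there is at most one such $Y$.
\end{lemma}

\begin{proof}
The operator $-\Lcal_Y$ is the sum of a Lyapunov operator and the positive map $\Delta\mapsto\kappa S\Delta S^*$. By the Lie product formula, $e^{-\tau\Lcal_Y}$ preserves the positive semidefinite cone for all $\tau\geq0$. Let $\beta$ be the largest real part of an eigenvalue of $-\Lcal_Y$. The Perron--Frobenius theorem for such operators (see, e.g., \cite{DH}) provides a nonzero $W\geq0$ with $\Lcal_Y^*(W)=-\beta W$.

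Suppose that $\beta\geq0$. Put $X:=Y-Y_0\geq0$. Since $\Fcal(Y_0)=S(\Omega-\kappa Y_0)S^*$, formula \eqref{eq:Taylor} with $\Delta=-X$ gives
\[
\Lcal_Y(X)=X\Theta X+S(\kappa Y_0-\Omega)S^*.
\]
Both terms on the right are positive semidefinite by Lemma~\ref{lem:Omega}, whereas $\trace(W\Lcal_Y(X))=-\beta\trace(WX)\leq0$. Hence $WX=0$ and $WS\Omega=\kappa WSY_0$. It follows that $WYR_0=W$ and $WJ=\frac12W+\bar\mu\kappa WS$, so
\[
-\beta W=\Lcal_Y^*(W)=W+\kappa(\bar\mu WS+\mu S^*W-S^*WS)=\kappa(W-Z^*WZ).
\]
Thus $0\leq W\leq Z^*WZ$. Iterating and using the stability of $Z$, we get $W=0$, a contradiction.

Therefore $\beta<0$, and $\Lcal_Y^{-1}=\int_0^\infty e^{-\tau\Lcal_Y}\,d\tau$ preserves the cone. If $\Fcal(Y')\leq0$, then $\Lcal_Y(Y'-Y)\leq0$ by \eqref{eq:Taylor}, and so $Y'\leq Y$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:one}
Let $q=1$. For every filter bank, the map $M\mapsto(g(M),Z)$ is a real analytic diffeomorphism from $\Mscr$ onto $\range_+\Gamma\times\Zscr$. Given $(\Sigma,Z)$, the problem
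\begin{equation}\label{eq:SDP}
\underset{Y\in\Hfrak_m}{\text{maximize}}\ \trace Y\quad\text{subject to }\Fcal(Y)\leq0
\end{equation}
has a unique solution $Y$, and the corresponding model is given by $R=Y^{-1}$, \eqref{eq:Z} and \eqref{eq:C}.
\end{theorem}

\begin{proof}
The map is real analytic, and it is injective by Lemmas~\ref{lem:necessary} and~\ref{lem:positive}.

We show that it is open. Fix $C\in\Cscr$. If $\Sigma\in\range\Gamma$ and $C\Sigma=0$, then $\Sigma=\varPi\Sigma\varPi^*$ by \eqref{eq:range}, so $\Sigma=0$. Thus $\Sigma\mapsto C\Sigma$ embeds $\range\Gamma$ in the space of $m\times n$ matrices $H$ with $HC^*\in\Hfrak_m$. That space has dimension $\dim\Cscr+\dim\Hfrak_m$. Hence the dimension of the target is at most that of $\Mscr$. By invariance of domain, the dimensions agree and the map is open.

Next we show that the image is closed. Let $(\Sigma_j,Z_j)$ be the image of $(C_j,R_j,Z_j)$, and suppose that it converges to a point $(\Sigma,Z)$ of the target. The equation $\Fcal(Y)=0$ equates $Y\Theta Y$ with an affine function of $Y$. Its coefficients are continuous in $(\Sigma,Z)$ and $\Theta>0$, so the matrices $Y_j=R_j^{-1}$ are bounded. Also $Y_j\geq B^*\Sigma_j^{-1}B$. Along a subsequence, $R_j\to R>0$, and $C_j\to C$ by \eqref{eq:C}. Since $Z$ is stable, the priors along this subsequence are bounded below by $\varepsilon I$ for some $\varepsilon>0$. By \eqref{eq:closed}, the reachability Gramians of the pairs $((I-BC_j)A,B)$ are at most $\Sigma_j/\varepsilon$. A limit point $Q\geq0$ of these Gramians satisfies $Q=\varPi Q\varPi^*+BB^*$, so $\varPi$ is stable by reachability. Hence $(C,R,Z)$ is a model, and its image is $(\Sigma,Z)$.

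The target is connected, because $\range_+\Gamma$ is convex and $\Zscr$ is star-shaped. So the map is a homeomorphism. Since $\Lcal_Y$ is invertible, the analytic implicit function theorem shows that $Y$, and with it $C$, is real analytic in $(\Sigma,Z)$. The assertion on \eqref{eq:SDP} follows from Lemma~\ref{lem:positive}.
\end{proof}

Since $\Theta>0$, a Schur complement turns the constraint in \eqref{eq:SDP} into a linear matrix inequality of size $2m$.

\begin{example}
Consider covariance extension with the lags $\Sigma_0=I$ and $\Sigma_1$, and let $\mu=0$. Then $R_0=I-\Sigma_1\Sigma_1^*$ and $\Omega=I$. For each stable $Z$, the equation
\[
Y(I-\Sigma_1\Sigma_1^*)Y-Y=Z(Y-I)Z^*
\]
has exactly one solution $Y\geq R_0^{-1}$. Let $e$ be white noise with covariance $Y^{-1}$. As $Z$ varies,
\[
y(t)-(\Sigma_1+Y^{-1}Z)\,y(t-1)=e(t)-Y^{-1}ZY\,e(t-1)
\]
runs exactly once through the stable and strictly minimum phase ARMA$(1,1)$ models that match the data.
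\end{example}

\section{An obstruction for numerators of higher order}\label{sec:two}

From now on $m\geq2$, $q\geq2$, and \eqref{eq:rank} holds. We work in the variable $\zeta=z^{-1}$. Let $\Ocal$ denote the rational matrix functions without poles in $|\zeta|\leq1$, and call $f$ \emph{outer} if $f$ and $f^{-1}$ belong to $\Ocal$. Put
\[
\delta(\zeta):=\prod_{k=1}^q(1-\mu_k\zeta),\qquad \omega(\zeta):=\zeta^q\delta^*(\zeta)=\prod_{k=1}^q(\zeta-\bar\mu_k).
\]
We write $f\equiv f'$ if $f-f'\in\zeta\omega\Ocal$. A function on $\Tbb$ has \emph{degree at most $q$} if its Fourier series contains no power of $\zeta$ above $q$.

\subsection{A polynomial description of the solutions}

Let $p_1+1,\dots,p_m+1$ be the controllability indices. By \eqref{eq:rank}, $p_j\geq q$ for all $j$. The controller form of $(A,B)$ \cite[Section~6.4]{Kailath} gives
\[
G=\zeta\,TV(\zeta)\Lambda(\zeta)^{-1},\qquad V(\zeta):=\diag_j\big([1,\zeta,\dots,\zeta^{p_j}]^\top\big).
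\]
Here $T$ is constant and invertible, and $\Lambda$ is a polynomial matrix whose determinant is a nonzero multiple of $\det(I-\zeta A)$. Put $K:=CTV$, so that $zCG=K\Lambda^{-1}$. Then $CB=I$ means $K(0)=\Lambda(0)$, and in that case $\det K$ is a nonzero multiple of $\det(I-\zeta\varPi)$.

A model is therefore the same as a pair $(K,P)$, where $P\in\Pscr$ and $K$ is an outer polynomial matrix whose $j$th column has degree at most $p_j$. Instead of insisting on $K(0)=\Lambda(0)$, we identify $(K,P)$ with $(LK,LPL^*)$ for every constant invertible $L$. The function $\Xi:=K^{-1}PK^{-*}$ satisfies $\Phi=\Lambda\Xi\Lambda^*/|\delta|^2$. If $\Xi=F+F^*$ with $F\in\Ocal$, then the covariance of the model is
\[
\Sigma[F]:=T\Big(\int\frac{V(F+F^*)V^*}{|\delta|^2}\Big)T^*.
\]
Let $D:=\diag_j(\zeta^{p_j-q})$. In Example~\ref{ex:classical} we have $D=I$ and can take $\Lambda=\delta I$, so that $\Xi=\Phi$.

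\begin{lemma}\label{lem:interp}
Let $F,F'\in\Ocal$ with $F(0)-F'(0)$ Hermitian. Then $\Sigma[F]=\Sigma[F']$ if and only if $F-F'\in\zeta\omega\Ocal D$.
\end{lemma}

\begin{proof}
Let $\Kcal_j$ be the complex space of functions $\pi/\delta$, where $\pi$ is a scalar polynomial of degree less than $p_j$. It is the orthogonal complement of $\omega\zeta^{p_j-q}H^2$ in the Hardy space $H^2$, because $\omega/\delta^*=\zeta^q$ and the dimensions agree.

Put $f:=F-F'$. Then $\Sigma[f]=0$ if and only if, for all $i$ and $j$, the function $f_{ij}+f_{ji}^*$ integrates to zero against $\zeta^l/|\delta|^2$ for $-p_j\leq l\leq p_i$. These test functions span $\Cbb\oplus\zeta\Kcal_i\oplus(\zeta\Kcal_j)^*$. Indeed, their span contains that space because $p_i,p_j\geq q$, and the dimensions agree. Testing against constants gives $f(0)+f(0)^*=0$, that is, $f(0)=0$. The remaining conditions say that $f_{ij}\perp\zeta\Kcal_j$ for all $i,j$. Together they state that $f_{ij}$ is divisible by $\zeta\omega\zeta^{p_j-q}$.
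\end{proof}

For $s\in\Ocal$ with $\|s\|_\infty<1$, define $F_s:=(I-sD)^{-1}-\frac12I$. Then
\begin{equation}\label{eq:Cayley}
F_s+F_s^*=(I-sD)^{-1}(I-ss^*)(I-sD)^{-*}>0\quad\text{on }\Tbb,
\end{equation}
so $\Sigma[F_s]\in\range_+\Gamma$.

\begin{lemma}\label{lem:KG}
The models with covariance $\Sigma[F_s]$ are exactly the pairs
\begin{equation}\label{eq:ab}
K=a-bD,\qquad P=aa^*-bb^*,
\end{equation}
where $a,b$ are polynomial matrices of degree at most $q$ such that $a$ is outer, $aa^*-bb^*>0$ on $\Tbb$, and $b\equiv as$. Moreover,
\begin{equation}\label{eq:a}
a=K(F+\tfrac12I),
\end{equation}
where $F\in\Ocal$ is determined by $F+F^*=\Xi$ and the requirement that $F(0)-F_s(0)$ be Hermitian.
\end{lemma}

\begin{proof}
Given such $a$ and $b$, put $\tilde s:=a^{-1}b\in\Ocal$. Then $\|\tilde s\|_\infty<1$ and $\tilde s\equiv s$. The matrix $K=a(I-\tilde sD)$ is outer and has the required column degrees, and $\Xi=F_{\tilde s}+F_{\tilde s}^*$ by \eqref{eq:Cayley}. Since
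\[
F_{\tilde s}-F_s=(I-\tilde sD)^{-1}(\tilde s-s)(I-Ds)^{-1}D\in\zeta\omega\Ocal D,
\]
the covariance is $\Sigma[F_s]$ by Lemma~\ref{lem:interp}, and \eqref{eq:a} holds with $F=F_{\tilde s}$.

Conversely, let $(K,P)$ have covariance $\Sigma[F_s]$, and take $F$ as in the statement. We have $F_s-\frac12I=(F_s+\frac12I)sD$. By Lemma~\ref{lem:interp}, it follows that $F-\frac12I=UD$ with $U\in\Ocal$ and $U\equiv(F+\frac12I)s$. Define $a$ by \eqref{eq:a} and put $b:=KU$. Then $a,b\in\Ocal$, $b\equiv as$, and \eqref{eq:ab} holds. The function $a$ is outer because $F$ has positive real part in the closed disk. Finally,
\begin{equation}\label{eq:degree}
a=K\Xi-KD^*U^*,\qquad b=aD^*-KD^*.
\end{equation}
Both $K\Xi=PK^{-*}$ and $KD^*$ have degree at most $q$. So $a$ and $b$ are polynomials of degree at most $q$.
\end{proof}

\subsection{Construction of a critical model}

Fix any $x\in(0,1)$ with $d(x)\neq0$, so that $\omega(x)\neq0$. For $r\in(0,x)$, let $c_{11}$ be the polynomial of degree at most one determined by
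\begin{equation}\label{eq:c11}
(1-rx)\,c_{11}(x)=\omega(x),\qquad (1-r/x)\,c_{11}(1/x)=-\omega(1/x).
\end{equation}
We have $c_{11}(0)=0$ only if $(1-r/x)\omega(x)+x^2(1-rx)\omega(1/x)=0$, which happens for at most one $r$. Fix $r$ with $c_{11}(0)\neq0$.

The polynomial $c_{12}:=(\zeta-x)^{q-1}(\zeta-1/x)$ is coprime to $c_{11}$. Hence there are a constant $c_{21}$ and a polynomial $c_{22}$ of degree less than $q$ with $c_{11}c_{22}-c_{12}c_{21}=1$. Define
\[
c:=\begin{bmatrix}c_{11}&c_{12}\\c_{21}&c_{22}\end{bmatrix}\oplus I_{m-2},\qquad E:=\diag(0,I_{m-1}),\qquad \gamma_\circ:=\sqrt{(1-rx)(1-r/x)}<1-r,
\]
and, for $\epsilon>0$ and real $\gamma$,
\begin{gather*}
a_\circ:=c\,\diag(1-r\zeta,I_{m-1}),\qquad b_\circ:=\gamma_\circ\zeta\,c\,(I-E)+\epsilon\omega E,\\
s_\gamma:=\frac{\gamma\zeta}{1-r\zeta}(I-E)+\epsilon\omega\,a_\circ^{-1}E .
\end{gather*}
The matrices $a_\circ$ and $b_\circ$ have degree at most $q$, since $q\geq2$. Moreover $\det a_\circ=1-r\zeta$ and $b_\circ=a_\circ s_{\gamma_\circ}$. We take $\epsilon$ so small that $\|s_\gamma\|_\infty<1$ for $\gamma$ near $\gamma_\circ$, and we write $\Sigma(\gamma):=\Sigma[F_{s_\gamma}]$. By Lemma~\ref{lem:KG}, the pair $(a_\circ,b_\circ)$ defines a model $M_\circ=(K_\circ,P_\circ)$ with covariance $\Sigma_\circ:=\Sigma(\gamma_\circ)$. Explicitly,
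\[
P_\circ=c\,\diag(\phi,I_{m-1})\,c^*-\epsilon^2\omega\omega^*E,\qquad \phi:=r(x+x^{-1}-\zeta-\zeta^{-1}).
\]
At $x$ and $1/x$ the functions $\phi$ and $c_{12}$ vanish, and $c_{11}c_{22}=1$. After decreasing $\epsilon$ if necessary, we get
\begin{equation}\label{eq:Px}
P_\circ(x)=\begin{bmatrix}0&0\\0&P_{\circ,22}(x)\end{bmatrix},\qquad P_{\circ,22}(x)\text{ invertible of size }m-1 .
\end{equation}
The $(1,1)$ entry $\phi c_{11}c_{11}^*+c_{12}c_{12}^*$ of $P_\circ$ has a simple root at $x$. Hence $x$ is a simple spectral zero of $M_\circ$.

The next proposition shows that $M_\circ$ is identifiable. Near $M_\circ$, it therefore makes no difference whether continuity and distance refer to the parameters or to the densities.

\begin{proposition}\label{prop:ident}
Among the models whose densities are sufficiently close in $L^1$ to that of $M_\circ$, the model is a Lipschitz function of its density.
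\end{proposition}

\begin{proof}
Every row $\kb$ of $K$ has the property that $\kb\Xi$ has degree at most $q$. These are linear equations for $\kb$, whose coefficients are Fourier coefficients of $\Xi$. Let $\kb$ be any polynomial row, with $j$th entry of degree at most $p_j$, that solves the equations belonging to $M_\circ$. Put $\ell:=\kb K_\circ^{-1}$. Multiplying \eqref{eq:degree} by $\ell$ shows that $\ell\,[a_\circ,b_\circ]$ is a polynomial of degree at most $q$.

The matrix $[a_\circ,b_\circ]$ has full row rank at every $\zeta\in\Cbb$, since its columns include nonzero multiples of all columns of $c(\zeta)$. So $\ell$ is a polynomial. The coefficient of $\zeta^q$ in $[a_\circ,b_\circ]$ also has full row rank, owing to the terms $\epsilon\omega E$ and $c_{12}$. So $\ell$ is constant. Consequently finitely many of the equations, together with the value of $K(0)$, form a linear system for $K$ with full column rank. This rank persists for nearby densities. Hence $K$, and then $P=K\Xi K^*$, are smooth functions of finitely many Fourier coefficients of $\Xi$.
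\end{proof}

\subsection{The topological obstruction}\label{subsec:obstruction}

Consider a continuous curve $(\gamma_t,\xi_t)\in\Rbb^2$, defined for small $t\geq0$, which starts at $(\gamma_\circ,x)$ and satisfies
\begin{equation}\label{eq:curve}
\gamma_t^2=(1-t)(1-r\xi_t)(1-r/\xi_t).
\end{equation}
Two such curves will be used. Along the first, $\xi_t=x$ and $\gamma_t=\gamma_\circ\sqrt{1-t}$, so the data move. Along the second, $\gamma_t=\gamma_\circ$ and only $\xi_t$ moves. The second curve exists because $(1-r\xi)(1-r/\xi)$ has positive derivative on $(0,1)$. For either curve, define
\[
\Xscr_t:=\{M\in\Mscr:\ g(M)=\Sigma(\gamma_t)\text{ and }\xi_t\text{ is a spectral zero of }M\}.
\]

We first compute the condition for a zero at $\xi_t$. Let $\ab=[a_1,\ab_2]$ be a polynomial row of degree at most $q$, with $a_1$ scalar. For $\xi$ near $x$, define scalars $u,u',y$ and rows $w,w',\lambda$ of length $m-1$ by
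\begin{equation}\label{eq:coords}
[u,w]:=\frac{\ab(\xi)}{\omega(\xi)},\qquad [u',w']:=\frac{\ab(1/\xi)}{\omega(1/\xi)},\qquad y:=\frac{a_1(1/r)}{\omega(1/r)},\qquad [0,\lambda]:=\epsilon\,\ab(0)a_\circ(0)^{-1}E .
\end{equation}
The linear map $\ab\mapsto(u,u',y,w,w',\lambda)$ is onto. Indeed, since $q\geq2$, we can prescribe $a_1$ at $\xi,1/\xi,1/r$ and $\ab_2$ at $\xi,1/\xi,0$, and the lower right block $\diag(c_{11}(0),I_{m-2})$ of $a_\circ(0)^{-1}$ is invertible. By \eqref{eq:c11}, the first row $\ab_\circ$ of $a_\circ$ is mapped to $(1,-1,0,0,0,0)$ when $\xi=x$.

The unique polynomial row $\bb$ of degree at most $q$ with $\bb\equiv\ab s_\gamma$ is
\begin{equation}\label{eq:b}
\bb=\Big[\frac{\gamma\zeta}{1-r\zeta}\,(a_1-y\omega),\ \ \omega\lambda\Big].
\end{equation}
Take $(\gamma,\xi)=(\gamma_t,\xi_t)$, and mark the quantities belonging to a second row with a tilde. By \eqref{eq:curve} and \eqref{eq:b},
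\begin{equation}\label{eq:h}
\begin{split}
h_t(\ab,\tilde\ab)&:=\frac{\ab(\xi)\tilde\ab(1/\xi)^*-\bb(\xi)\tilde\bb(1/\xi)^*}{\omega(\xi)\overline{\omega(1/\xi)}}\\
&\phantom{:}=u\overline{\tilde u'}-(1-t)(u-y)\overline{(\tilde u'-\tilde y)}+w\tilde w'^*-\lambda\tilde\lambda^*.
\end{split}
\end{equation}
For a model with covariance $\Sigma(\gamma_t)$, the matrix $P(\xi_t)$ is a nonzero multiple of the matrix of $h_t$ on the rows of $a$.

Next we attach a vector $\rho$ to every model near $M_\circ$. Represent the model with $K(0)=K_\circ(0)$. Define $a$ by \eqref{eq:a}, truncated to degree $q$. Since $F_{s_\gamma}(0)$ does not depend on $\gamma$, this is a smooth function of $M$ alone, and it is the matrix of Lemma~\ref{lem:KG} whenever $g(M)=\Sigma(\gamma)$. Partition $P$ as in \eqref{eq:Px}. For $(M,\xi)$ near $(M_\circ,x)$, let $\ab(M,\xi)$ be the scalar multiple of
\[
[\,1,\ -P_{12}(\xi)P_{22}(\xi)^{-1}\,]\;a
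\]
for which $u-u'=2$. Then $\ab(M_\circ,x)=\ab_\circ$. With the quantities \eqref{eq:coords} of this row, put
\[
\rho(M,\xi):=\Big(\re\frac{u+u'}2,\ \frac{w+w'}2\Big)\in\Rbb\times\Kbb^{m-1}.
\]
The map $\rho$ is smooth and $\rho(M_\circ,x)=0$.

\begin{lemma}\label{lem:gap}
There is a neighborhood $\Uscr$ of $M_\circ$ such that $2\|\rho(M,\xi_t)\|^2\geq t$ for all small $t\geq0$ and all $M\in\Xscr_t\cap\Uscr$.
\end{lemma}

\begin{proof}
As $P(\xi_t)$ is singular, $[1,-P_{12}(\xi_t)P_{22}(\xi_t)^{-1}]$ is a left null vector of it. So $\ab=\ab(M,\xi_t)$ satisfies $h_t(\ab,\ab)=0$. Write $u=v+1$, $u'=v-1$, $v':=v-y$ and $w_\pm:=(w\pm w')/2$. By \eqref{eq:h}, the real and imaginary parts of this equation are
\begin{align}
t&=|v|^2-(1-t)|v'|^2+\|w_+\|^2-\|w_-\|^2-\|\lambda\|^2,\label{eq:re}\\
\im v&=(1-t)\im v'+\im(w_-w_+^*).\label{eq:im}
\end{align}
If $\Uscr$ and $t$ are small, then $|v'|\leq1/2$ and $\|w_\pm\|\leq1$. Squaring \eqref{eq:im} then gives
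\[
(\im v)^2\leq(1-t)|v'|^2+2\|w_+\|\|w_-\|\leq(1-t)|v'|^2+\|w_+\|^2+\|w_-\|^2 .
\]
Substituting in \eqref{eq:re}, we get $t\leq(\re v)^2+2\|w_+\|^2\leq2\|\rho\|^2$.
\end{proof}

\begin{lemma}\label{lem:disk}
There is a continuous family of models $M_\eta$, indexed by small $\eta\in\Rbb\times\Kbb^{m-1}$ and equal to $M_\circ$ at $\eta=0$, such that
\[
M_\eta\in\Xscr_t\quad\text{and}\quad\rho(M_\eta,\xi_t)=\eta\qquad\text{for }t=\|\eta\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\eta=(\eta_1,\eta_2)$ and $t=\|\eta\|^2$. The map \eqref{eq:coords} is onto and depends continuously on $\xi$. So there is a row $\ab_\eta$, continuous in $\eta$ and equal to $\ab_\circ$ at $\eta=0$, which at $\xi=\xi_t$ has
\[
(u,u',y,w,w',\lambda)=(\eta_1+1,\ \eta_1-1,\ \eta_1,\ \eta_2,\ \eta_2,\ 0).
\]
By \eqref{eq:h}, $h_t(\ab_\eta,\ab_\eta)=\|\eta\|^2-t=0$.

The row $\eb:=[\omega,0,\dots,0]$ satisfies $h_0(\ab_\circ,\eb)=1$, so $h_t(\ab_\eta,\eb)\neq0$ for small $\eta$. To each of the last $m-1$ rows of $a_\circ$, add the unique multiple of $\eb$ that puts it in the kernel of $h_t(\ab_\eta,\cdot)$. These multiples are continuous in $\eta$, and they vanish at $\eta=0$ by \eqref{eq:Px}. Let $a$ consist of $\ab_\eta$ followed by the modified rows, and define $b$ row by row from \eqref{eq:b} with $\gamma=\gamma_t$.

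For small $\eta$, the pair $(a,b)$ is close to $(a_\circ,b_\circ)$. Hence $a$ is outer and $P=aa^*-bb^*>0$ on $\Tbb$. Lemma~\ref{lem:KG} gives a model $M_\eta$ with covariance $\Sigma(\gamma_t)$. The first row of $P(\xi_t)$ vanishes, so $M_\eta\in\Xscr_t$. The left kernel of $P(\xi_t)$ is one-dimensional, and its image under multiplication by $a$ does not change when $(a,P)$ is replaced by $(La,LPL^*)$. Therefore $\ab(M_\eta,\xi_t)=\ab_\eta$ and $\rho(M_\eta,\xi_t)=\eta$.
\end{proof}

Thus $\Xscr_t$ contains a small sphere which bounds a small disk in $\Mscr$, but on which $\rho$ winds around a value that it omits on $\Xscr_t\cap\Uscr$. This leads to the main result of this section. Let $\Mscr(x)$ denote the set of models having $x$ as a spectral zero.

\begin{theorem}\label{thm:two}
Let $m,q\geq2$, assume \eqref{eq:rank}, and let $x\in(0,1)$ with $d(x)\neq0$. There is an identifiable model $M_\circ$, with covariance $\Sigma_\circ$ and a simple spectral zero at $x$, that has the following properties.
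\begin{enumerate}[(i)]
\item There are a smooth curve $\Sigma^{(t)}$ in $\range_+\Gamma$ starting at $\Sigma_\circ$ and a constant $k>0$ such that, for small $t>0$, every $M\in\Mscr(x)$ with $g(M)=\Sigma^{(t)}$ satisfies $\|M-M_\circ\|\geq k\sqrt t$.
\item There is no continuous map $\Ecal$, from a neighborhood of $(M_\circ,\Sigma_\circ)$ in $\Mscr(x)\times\range_+\Gamma$ to $\Mscr(x)$, such that
\[
g(\Ecal(M,\Sigma))=\Sigma,\qquad \Ecal(M,g(M))=M .
\]
\item There is no homeomorphism $\chi$, from a neighborhood of $M_\circ$ in the solution set $g^{-1}(\Sigma_\circ)$ onto an open set of $m\times m$ Schur polynomials of degree $q$, such that the roots of $\det\chi(M)$ are the spectral zeros of $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), use the first curve and put $\Sigma^{(t)}:=\Sigma(\gamma_t)$. After shrinking $\Uscr$, we may assume that $\rho(\cdot,x)$ is Lipschitz on it. For $M\in\Uscr$ the bound then follows from Lemma~\ref{lem:gap}. For $M\notin\Uscr$ it is trivial when $t$ is small.

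For (ii) and (iii), fix a small $t>0$. We claim that there is no continuous map
\begin{equation}\label{eq:fill}
\{\eta:\|\eta\|^2\leq t\}\to\Xscr_t\cap\Uscr,\quad \eta\mapsto\tilde M_\eta,\qquad\text{with }\tilde M_\eta=M_\eta\text{ when }\|\eta\|^2=t .
\end{equation}
Otherwise $\eta\mapsto\rho(\tilde M_\eta,\xi_t)$ would be continuous on a closed ball, without zeros by Lemma~\ref{lem:gap}, and the identity on the boundary by Lemma~\ref{lem:disk}. This contradicts Brouwer's no-retraction theorem.

If $\Ecal$ exists, use the first curve and put $\tilde M_\eta:=\Ecal(M_\eta,\Sigma(\gamma_t))$. If $\chi$ exists, use the second curve, let $N_\eta:=\chi(M_\eta)$ and $\theta:=\xi_t/\xi_{\|\eta\|^2}$, and put
\[
\tilde M_\eta:=\chi^{-1}\big(\theta^qN_\eta(z/\theta)\big).
\]
This scaling multiplies the roots of $\det N_\eta$ by $\theta$. In both cases $\tilde M_\eta$ is defined for small $t$, belongs to $\Xscr_t$, and equals $M_\eta$ when $\|\eta\|^2=t$. It also tends to $M_\circ$ uniformly in $\eta$ as $t\to0$, so it lies in $\Uscr$ for small $t$. We obtain a map of the form \eqref{eq:fill}, a contradiction.
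\end{proof}

Part (ii) excludes every continuous rule that corrects a given model to fit new data, leaves it alone when it already fits, and keeps its zero at $x$. A solution of the matrix-prior problem of \cite{FPZ,Zhu18} that was unique and jointly continuous in $(\Psi,\Sigma)$ would be such a rule. Part (iii) shows that giving up continuity in the data does not restore a parametrization by Schur polynomials.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $q=1$, apply Theorem~\ref{thm:one}. For $m=1$, take $\nu(M)=N$. This case is known: for a continuous positive scalar prior $\psi$, here $|N/d|^2$, there is a unique solution $\psi/|\tilde CG|^2$ with $z\tilde CG$ minimum phase and $\tilde CB>0$. The moment map is $C^1$ in $(\psi,\tilde C)$ with invertible partial derivative in $\tilde C$ \cite[Section~III]{Zhu18}, so the solution is jointly continuous in $(\psi,\Sigma)$. It is real for real data, by uniqueness.

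Let $m,q\geq2$. If $\nu$ solved Problem~\ref{prob}, then $\Ecal(M,\Sigma):=(g,\nu)^{-1}(\Sigma,\nu(M))$ would contradict Theorem~\ref{thm:two}(ii).
\end{proof}

\begin{remark}
The obstruction does not require ill-conditioned data. Taking $r$ close to $x$ and then $\epsilon$ small makes $\|s_{\gamma_\circ}\|_\infty$ as small as we wish. In Example~\ref{ex:classical}, the density of $M_\circ$ can therefore be chosen uniformly close to that of white noise.
\end{remark}

\begin{remark}\label{rem:open}
For $\Kbb=\Rbb$, $q=2$ and $n=3m$, the conclusion of (iii) holds at some model of $g^{-1}(\Sigma)$ for every $\Sigma$ near $\Sigma_\circ$. Here $D=I$, so every such $\Sigma$ equals $\Sigma[F_s]$ for some $s$ depending smoothly on $\Sigma$. The quantities \eqref{eq:coords} are now coordinates on the space of rows. With $u_0:=(u-u')/2$, $v:=(u+u')/2$ and $v':=v-y$, formula \eqref{eq:h} reads
\[
h_t(\ab,\ab)=v^2-(1-t)v'^2+\|w_+\|^2-\|w_-\|^2-\|\lambda\|^2-tu_0^2 .
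\]
For $(\Sigma,\xi)$ near $(\Sigma_\circ,x)$, completing squares brings the corresponding form to $\|\rho\|^2-\|\rho'\|^2-t(\Sigma,\xi)u_0^2$, with smooth dependence on $(\Sigma,\xi)$. Since $\partial t/\partial\xi>0$ at $(\Sigma_\circ,x)$, the equation $t(\Sigma,\xi_t)=t$ defines a curve $\xi_t$ for each such $\Sigma$. Lemma~\ref{lem:gap} is immediate for this $\rho$, and Lemma~\ref{lem:disk} holds with the rows $(u_0,\rho,\rho')=(1,\eta,0)$. The proof of (iii) is unchanged.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have determined when the solutions of bounded complexity to a multivariate spectral estimation problem can be parametrized by their spectral zeros. For numerators of order one this can be done for any number of channels and any filter bank, and the solution is computed by semidefinite programming. For two or more channels and numerators of order two or more, it cannot be done under any normalization once \eqref{eq:rank} holds. A well-posed method that reaches all these solutions must let the zeros move with the data. Likewise, by Theorem~\ref{thm:two}(i), a continuation method that holds the zeros fixed cannot have a differentiable solution path through every model.

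Two questions remain. We have not treated filter banks that violate \eqref{eq:rank} when $q\geq2$, as happens when the moving-average order exceeds the maximal covariance lag. Also, outside the case of Remark~\ref{rem:open}, we do not know whether the covariance data for which (iii) holds form a set with nonempty interior.

\end{document}
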